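# Learning Walk-Summable Gaussian Graphical Models in Subquadratic Time with Nearly Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian graphical model selection is usually carried out by $p$ sparse regressions on $p$ variables. This takes at least quadratic time, and most guarantees deteriorate with the condition number. Walk-summable models, which include all attractive models and Gaussian free fields, can be arbitrarily ill-conditioned. The best previous polynomial-time guarantee for them needs $O(d\kappa^{-4}\log p)$ samples, where $d$ is the maximum degree and $\kappa$ is the smallest partial correlation on an edge. The information-theoretic lower bound is $\Omega(\kappa^{-2}\log p)$. We study a selection path that adds variables two at a time and deletes them one at a time. We prove that it reaches the true graph with the optimal $O(\kappa^{-2}\log p)$ samples, in time $p^{2+\gamma}$ for any fixed $\gamma>0$. With $O(\kappa^{-2-2\gamma}\log p)$ samples and any fixed $\kappa$, the time falls to $p^{2-\gamma/(5+5\gamma)}$. No sample bound depends on the condition number, and the running times depend on it only polylogarithmically.

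## 1 Introduction

In high dimensional graphical model selection, one observes $n$ independent copies of $x\sim N(0,\Sigma)$ in $\mathbb R^p$, with $p\ge2$. The goal is to recover the graph whose edges are the nonzero off-diagonal entries of $\Omega=\Sigma^{-1}$. Let $X$ be the $n\times p$ data matrix divided by $\sqrt n$, with columns $X_j$. The usual approach solves, for each node $i$,
$$
\min_{\beta:\ \beta_i=0}\ \|X_i-X\beta\|^2+\mathrm{pen}(\beta). \tag{1.1}
$$
The natural measure of edge strength is the partial correlation $R_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$, with $R_{ii}=0$. We write $\kappa$ for a lower bound on $|R_{ij}|$ over the edges, and $d$ for the maximum degree.

**Example 1** (Well-conditioned models). Meinshausen and Bühlmann (2006) analyzed (1.1) with the $\ell_1$ penalty, and Ravikumar et al. (2011) analyzed the penalized likelihood. Both need incoherence conditions. Johnson, Jalali and Ravikumar (2012) replaced these by restricted eigenvalue bounds, using greedy selection. Such bounds degenerate under long-range dependence, already for a Gaussian random walk.

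**Example 2** (Attractive models). Suppose $R_{ij}\ge0$ for all $i,j$, as in a Gaussian free field. Kelner, Koehler, Meka and Moitra (2020) gave a polynomial-time algorithm using $O(d\kappa^{-2}\log(1/\kappa)\log p)$ samples, with no condition number. They reached $O(\kappa^{-2}\log p)$ samples by an exhaustive search that takes time $p^{O(d)}$.

**Example 3** (Walk-summable models). Suppose the matrix $|R|=(|R_{ij}|)$ has spectral radius less than one (Malioutov, Johnson and Willsky, 2006). This class contains Example 2 and allows both signs. Anandkumar et al. (2012) learned such models under a local separation property, with the radius bounded away from one. For the whole class, Kelner et al. (2020) gave a polynomial-time algorithm using $O(d\kappa^{-4}\log p)$ samples. Here $d$ can be of order $\kappa^{-2}$.

**Example 4** (A single edge). Suppose two unknown coordinates have correlation $\kappa$ and all others are independent. Then $\Omega(\kappa^{-2}\log p)$ samples are necessary (Wang, Wainwright and Ramchandran, 2010). Finding the pair is the Gaussian form of the light bulb problem, which Valiant (2015) and Karppa, Kaski and Kohonen (2018) solved in subquadratic time. Bresler (2015) suggested, in the Ising setting, that a whole graph might also be learnable in subquadratic time.

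For arbitrary Gaussian models, Misra, Vuffray and Lokhov (2020) achieved $O(d\kappa^{-2}\log p)$ samples in time $p^{O(d)}$. Two gaps therefore remain for Examples 2 and 3. The efficient algorithms exceed the sample lower bound by a factor that can be as large as $\kappa^{-4}$, and they all examine every pair of variables.

We address both gaps with one iteration. Fix a node $i$ and put $y=X_i$. For $S\subseteq[p]\setminus\{i\}$, let $P_S$ project onto the span of the columns $X_S$, and define
$$
\ell(S)=\|P_S^\perp y\|^2,\qquad \mathrm{gain}_S(A)=1-\ell(S\cup A)/\ell(S).
$$
Starting from $S=\emptyset$, with a threshold $\lambda>0$, run the following steps.

- **(1.2a)** While some $j\in S$ has $\ell(S\setminus\{j\})\le(1+\lambda)\ell(S)$, delete $j$.
- **(1.2b)** Search for $A\subseteq[p]\setminus\{i\}$ with $|A|\le2$ and $\mathrm{gain}_S(A)\ge4\lambda$.
- **(1.2c)** If the search returns a set, add it to $S$ and go to (1.2a). Otherwise stop.

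***Why add two variables at a time?***

Let $w\ge1$ and take three variables with
$$
x^\top\Omega x=(x_1-x_2)^2+(x_1+x_3)^2+w(x_2-x_3)^2 .
$$
Here $\kappa^2=1/(2w+2)$. Either of $x_2,x_3$ alone explains a fraction $(2w+1)^{-2}\asymp\kappa^4$ of the variance of $x_1$. Together they explain $(2w+1)^{-1}\asymp\kappa^2$.

We show that pairs always suffice to undo such cancellation. Every marginal or conditional precision matrix of a walk-summable model is a sum of rank-one terms, each supported on at most two coordinates. A trace identity, known for electrical networks as Foster's theorem (Foster, 1949), then shows that among any $k$ missing variables, some pair delivers a share of order $1/k$ of their joint gain.

Searching over pairs appears to cost $p^3$ in total. However, the search may be very inaccurate without harming consistency, and all nodes can share a nearly linear number of candidate pairs. Section 2 gives the consistency theory, and Section 3 gives the subquadratic implementation.

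With $|A|=1$, iteration (1.2) is a variant of the forward-backward method of Zhang (2011). We therefore call it the *Paired Forward-Backward Iteration (PFBI)*. As in Zhang's analysis, we compare the numbers of missing and false variables. The comparison of joint and small-set gains is in the spirit of Das and Kempe (2011). The new point is that both comparisons hold here without eigenvalue assumptions.

## 2 Path Consistency of PFBI

Let $S^\star$ be the neighborhood of $i$. Then
$$
y=X\beta^\star+\xi,\qquad \beta^\star_j=-\Omega_{ij}/\Omega_{ii}\ \ (j\ne i),\qquad \xi\sim N(0,\sigma^2I/n),
$$
where $\beta_i^\star=0$, $\sigma^2=1/\Omega_{ii}$, and $\xi$ is independent of $(X_j)_{j\ne i}$. The *oracle estimator* $\beta^o$ is the least squares fit on $S^\star$. Call $S$ *stable* if (1.2a) permits no deletion.

We will prove that a stable set other than $S^\star$ always admits a large gain. Noise is measured relative to the oracle fit, so only the mistakes in $S$ contribute to it. This is why the degree does not multiply the sample size.

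### 2.1 Basic Assumptions

**Assumption 1** (Factor Width Two). $\Omega$ is positive definite and equals a finite sum $\sum_e b_eb_e^\top$, where each $b_e$ has at most two nonzero entries.

**Assumption 2** (Nondegeneracy). Every edge has $|R_{ij}|\ge\kappa$, for a known $\kappa\in(0,1]$.

*Remark 1.* Both assumptions are invariant under rescaling of the coordinates. The algorithm does not know the vectors $b_e$. The following proposition is known (see Boman et al., 2005), and Appendix D includes a short proof.

**Proposition 1.** *Every attractive model is walk-summable, and every walk-summable model satisfies Assumption 1.*

### 2.2 Path Consistency Theorem

**Theorem 1** (Consistency of PFBI). *Under Assumptions 1 and 2, let*
$$
0<\lambda\le\kappa^2/1024,\qquad n\ge10^4\,\lambda^{-1}\log p. \tag{2.1}
$$
*With probability at least $1-3p^{-3}$, the following hold for all nodes and all choices made in (1.2).*

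*Sparse path: Every set visited has at most $66/\lambda$ elements. There are at most $\log(4\Sigma_{ii}\Omega_{ii})/(2\lambda)$ additions.*

*No spurious stop: If a stable set $S$ on the path differs from $S^\star$, then*
$$
\mathrm{gain}_S(A)\ge\kappa^2/256\quad\text{for some }A\subseteq S^\star\setminus S\text{ with }|A|\le2. \tag{2.2}
$$

*Oracle property: Suppose the search in (1.2b) succeeds whenever (2.2) holds. Then the path stops at $S^\star$, and its least squares fit satisfies*
$$
(\beta^o-\beta^\star)^\top\Sigma(\beta^o-\beta^\star)\le36\,\sigma^2|S^\star|\log p/n .
$$

The proof is in Appendix B and uses the structural lemmas of Appendix A.

*Remark 2.* With $\lambda=\kappa^2/1024$, the sample size is optimal up to an absolute constant. For $\kappa\le1/2$, each unit-variance model in Example 4 has Kullback–Leibler divergence $-\frac12\log(1-\kappa^2)\le\kappa^2$ from $N(0,I)$. By Fano's inequality, success probability $1/2$ requires $n\kappa^2+\log2\ge\frac12\log\binom p2$.

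*Remark 3.* Take this value of $\lambda$, and let (1.2b) choose the best set by exhaustive search. Lemma 2 and (B.3) below show that the first addition gives $\ell(S)\le2\sigma^2/\kappa^2$. The potential argument of Appendix B.2 then allows only $O(\kappa^{-2}\log(2/\kappa))$ additions. So the graph is found in $p^3\,\mathrm{poly}(n)$ arithmetic operations, whatever the conditioning.

## 3 Subquadratic Computation of the Path

We count operations on real numbers, including square roots, rounding, and Gaussian or uniform draws. Let $L\ge1$ be a known integer with
$$
\max_j\Sigma_{jj}\Omega_{jj}\le4^L .
$$
The left side is at most the condition number of $\Sigma$. Informally, $L$ is the number of leading bits of a coordinate that the others can predict.

**Theorem 2** (Sample size and running time). *Under Assumptions 1 and 2, fix $\gamma>0$ and put $c=\gamma/(5+5\gamma)$. There is a constant $C_\gamma$ such that, for each row below, an implementation of PFBI recovers the whole graph with probability at least $1-1/p$.*

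| | Samples | Time, up to a factor $C_\gamma\,\mathrm{poly}(n,L)$ |
|---|---|---|
| (a) | $C_\gamma\kappa^{-2}\log p$ | $p^{2+\gamma}$ |
| (b) | $C_\gamma\kappa^{-2-2\gamma}\log p$ | $p^{2-c}+p^{1.1}\exp\big(C_\gamma\kappa^{-2-2\gamma}\log(2/\kappa)\big)$ |
| (c) | $C_\gamma\kappa^{-4-4\gamma}\log p$ | $p^{2-c}$ |

Fast correlation search cannot be applied to (1.2b) directly, for two reasons. First, the correlation between a residual and a useful column can be exponentially small in $L$. Second, the gain normalizes each column after projecting out $X_S$, and $S$ differs from node to node.

Lemma 5 handles the second difficulty. It reduces every useful pair to either an unprojected difference of two columns or a single projected column. Hashing at all scales then handles the first, by producing differences whose normalized correlation with the residual is polynomial in $\kappa$. The proof is in Appendix C.

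*Remark 4.* To our knowledge, (a) is the first polynomial-time guarantee at the optimal sample size for Example 2 or Example 3, and (b) and (c) are the first subquadratic guarantees for either class. For small $\gamma$, row (b) improves both the sample size and the exponent of $p$ in Example 3. Its additive term is exponential in a power of $1/\kappa$. Row (c) removes that term at the cost of more samples.

*Remark 5.* We do not obtain exactly $O(\kappa^{-2}\log p)$ samples together with a subquadratic exponent independent of $\kappa$. We do not know how to achieve this even in Example 4.

# Supplementary Material

## A Properties of Factor Width Two

For $U\subseteq[p]$, write $\Omega^U=(\Sigma_{UU})^{-1}$. Its quadratic form is obtained by minimizing that of $\Omega$ over the coordinates outside $U$.

**Lemma 1.** *Under Assumption 1, every $\Omega^U$ and each of its principal submatrices has factor width two. Moreover:*

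*(i) $\Omega^U\preceq2\,\mathrm{diag}(\Omega^U)$. Hence $v^\top\Sigma v\ge\frac12\sum_{j\in U}v_j^2/\Omega^U_{jj}$ for every $v$ supported on $U$.*

*(ii) Let $A\subseteq U$, and let $M_0$ be the sum of those terms in a decomposition of $\Omega^U$ that are supported in $A$. Then $M_0\preceq\Omega^A$.*

*Proof.* Eliminate one coordinate $t$ at a time. The terms that contain it have the form $(\alpha_et+z_e)^2$, where each linear form $z_e$ involves at most one other coordinate. Lagrange's identity gives
$$
\min_t\sum_e(\alpha_et+z_e)^2=\frac{\sum_{e<e'}(\alpha_ez_{e'}-\alpha_{e'}z_e)^2}{\sum_e\alpha_e^2}.
$$
Each square on the right involves at most two coordinates. For a principal submatrix, restrict the vectors $b_e$.

Claim (i) follows from $bb^\top\preceq2\,\mathrm{diag}(bb^\top)$ for 2-sparse $b$, and then by inversion. For (ii), drop the other terms, which are nonnegative, before minimizing over $U\setminus A$. ∎

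Bounds of the following kind appear in Kelner et al. (2020).

**Lemma 2.** *Under Assumptions 1 and 2, $d\le\kappa^{-2}$. For every edge $\{i,a\}$, we have $\mathrm{Var}(x_a\mid x_i)\le1/(\kappa^2\Omega_{aa})$.*

*Proof.* By Lemma 1(i), $0\prec I-R\preceq2I$. Thus $\|R\|\le1$ and $\sum_jR_{ij}^2\le1$, which bounds the degree.

Now apply Lemma 1(ii) with $U=[p]$ and $A=\{i,a\}$. We have $M_0\succeq0$, $(M_0)_{ia}=\Omega_{ia}$ and $(M_0)_{ii}\le\Omega_{ii}$. Therefore
$$
\mathrm{Var}(x_a\mid x_i)^{-1}=\Omega^A_{aa}\ge(M_0)_{aa}\ge\Omega_{ia}^2/\Omega_{ii}\ge\kappa^2\Omega_{aa}.\qquad\blacksquare
$$

## B Path Consistency of PFBI

Put $s=\lceil70/\lambda\rceil$ and $\nu=18\log p/n$. By (2.1), $\nu\le\lambda/128$. We work on two events. The first is
$$
\tfrac12v^\top\Sigma v\le\|Xv\|^2\le2v^\top\Sigma v\quad\text{for all }s\text{-sparse }v. \tag{B.1}
$$
The second is that for every node $i$, every $F\subseteq S^\star$, and every $E$ disjoint from $S^\star\cup\{i\}$,
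$$
\|(P_{S^\star\cup E}-P_{S^\star\setminus F})\xi\|^2\le\nu\sigma^2(|E|+|F|). \tag{B.2}
$$

On a fixed support, the singular values of the whitened design lie within $\sqrt{s/n}+1/8\le1/4$ of one, except with probability $2e^{-n/128}$ (Davidson and Szarek, 2001). Since $n\ge128(s+4)\log p$, event (B.1) fails with probability at most $2p^se^{-n/128}\le p^{-3}$.

In (B.2), the projection is independent of $\xi$ and has rank at most $k=|E|+|F|$. We use $\mathbb P(\chi^2_k>2k+3t)\le e^{-t}$ (Laurent and Massart, 2000) with $t=5k\log p$. Each node has at most $p^k$ pairs $(E,F)$ of total size $k$. So (B.2) fails with probability at most $p\sum_{k\ge1}p^{-4k}\le2p^{-3}$.

The rest of this appendix is deterministic. Minimizing (B.1) over the coefficients on $S$ shows that for disjoint $A,S$ with $|A|+|S|\le s$,
$$
\tfrac12\mathrm{Cov}(x_A\mid x_S)\preceq X_A^\top P_S^\perp X_A\preceq2\,\mathrm{Cov}(x_A\mid x_S). \tag{B.3}
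$$
In particular, $\ell(S)\ge\sigma^2/2$ whenever $|S|<s$.

### B.1 Properties of Stable Sets

For a set $S$, write
$$
U=S\cup S^\star,\qquad F=S^\star\setminus S,\qquad E=S\setminus S^\star,\qquad G=\ell(S)-\ell(U).
$$
Both lemmas below assume $|U|<s$.

**Lemma 3** (Pairs capture the joint gain). *Let $\Gamma=\max\{\ell(S)-\ell(S\cup A):A\subseteq F,\ |A|\le2\}$. Then $G\le4|F|\Gamma$.*

*Proof.* Assume $F\neq\emptyset$. Let $Z=P_S^\perp X_F$ and $z=Z^\top y$. By Lemma 1,
$$
M:=\mathrm{Cov}(x_F\mid x_S)^{-1}=\Omega^U_{FF}=\sum_eb_eb_e^\top
$$
with 2-sparse $b_e$. By the definition of $\Gamma$, we have $\langle Zb_e,y\rangle^2\le\Gamma\|Zb_e\|^2$. Using (B.3) twice,
$$
G=z^\top(Z^\top Z)^{-1}z\le2\sum_e\langle Zb_e,y\rangle^2\le4\Gamma\sum_eb_e^\top M^{-1}b_e .
$$
The last sum equals $\mathrm{tr}(M^{-1}M)=|F|$. ∎

**Lemma 4** (Few false variables). *If $S$ is stable, then*
$$
|E|\le8|F|+\frac{64\,G}{\lambda\,\ell(S)} . \tag{B.4}
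$$

*Proof.* The Schur complement formula gives $\Omega^S=\Omega^U_{SS}-B$, where $B$ has rank at most $|F|$ and
$$
0\preceq B\preceq\Omega^U_{SS}\preceq2\,\mathrm{diag}(\Omega^U_{SS}).
$$
Hence $\sum_{j\in S}B_{jj}/\Omega^U_{jj}\le2|F|$. All but at most $4|F|$ indices $j\in S$ therefore satisfy $\Omega^S_{jj}\ge\Omega^U_{jj}/2$.

Let $\hat\beta$ be the least squares fit on $S$. For each such index, stability and (B.3) give
$$
\lambda\ell(S)<\ell(S\setminus\{j\})-\ell(S)=\hat\beta_j^2\|P^\perp_{S\setminus\{j\}}X_j\|^2\le\frac{2\hat\beta_j^2}{\Omega^S_{jj}}\le\frac{4\hat\beta_j^2}{\Omega^U_{jj}}.
$$
The vector $P_{S^\star}^\perp P_Sy$ equals $Xv$ for some $v$ supported on $U$ with $v_E=\hat\beta_E$. By (B.1) and Lemma 1(i),
$$
\lambda\ell(S)(|E|-4|F|)\le4\sum_{j\in E}\frac{\hat\beta_j^2}{\Omega^U_{jj}}\le16\|P_{S^\star}^\perp P_Sy\|^2 .
$$
Also,
$$
P_{S^\star}^\perp P_Sy=(P_U-P_{S^\star})\xi-P_{S^\star}^\perp(P_U-P_S)y .
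$$
By (B.2), its squared norm is at most $2\nu\sigma^2|E|+2G$. Finally, $32\nu\sigma^2\le\lambda\sigma^2/4\le\lambda\ell(S)/2$. Rearranging gives (B.4). ∎

### B.2 Main Result on PFBI

*Proof of Theorem 1.* We first bound the size of the sets. If $S$ is stable and $|U|<s$, then Lemmas 2 and 4, with $G\le\ell(S)$, give
$$
|U|=|S^\star|+|E|\le9\kappa^{-2}+64/\lambda\le65/\lambda .
$$
This applies to the initial set. An addition enlarges $U$ by at most two elements, and deletions do not enlarge it. So the next stable set again has $|U|<s$. By induction, $|U|\le65/\lambda+2\le66/\lambda$ along the whole path.

To bound the length, define the potential
$$
\Psi(S)=\log\ell(S)+\lambda|S| .
$$
Deletions do not increase it, and each addition lowers it by at least $2\lambda$. It starts at or below $\log(2\Sigma_{ii})$ and stays at or above $\log(\sigma^2/2)$. This proves the sparse path property.

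Next, suppose that $S$ is stable and (2.2) fails. Lemmas 3 and 2 give
$$
G\le\kappa^2|F|\,\ell(S)/64\le\ell(S)/64 . \tag{B.5}
$$
By (B.1), $\ell(U)\le\|\xi\|^2\le2\sigma^2$, so $\ell(S)\le3\sigma^2$. Substituting (B.5) into (B.4) yields
$$
|E|+|F|\le(9+\kappa^2/\lambda)|F|\le2\kappa^2|F|/\lambda . \tag{B.6}
$$

The vector $P_S^\perp X\beta^\star$ equals $Xv$ with $v$ supported on $U$ and $v_F=\beta^\star_F$. By (B.1) and Lemma 1(i) applied to $\Omega$,
$$
\|P_S^\perp X\beta^\star\|^2\ge\frac14\sum_{j\in F}\frac{(\beta_j^\star)^2}{\Omega_{jj}}\ge\frac14\kappa^2\sigma^2|F| .
$$
On the other hand, $P_S^\perp X\beta^\star=(P_U-P_S)(y-\xi)$, and $P_U-P_S\preceq P_U-P_{S^\star\setminus F}$. By (B.2), (B.5) and (B.6),
$$
\|P_S^\perp X\beta^\star\|^2\le2G+2\nu\sigma^2(|E|+|F|)\le\Big(\frac3{32}+\frac1{32}\Big)\kappa^2\sigma^2|F| .
$$
The two bounds force $F=\emptyset$, and then (B.6) forces $E=\emptyset$. So $S=S^\star$.

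Finally, the path is finite, and under the stated condition on the search it can stop only at $S^\star$. There $X(\beta^o-\beta^\star)=P_{S^\star}\xi$. The error bound follows from (B.1) and from (B.2) with $F=S^\star$ and $E=\emptyset$. ∎

## C Proof of Theorem 2 on Subquadratic Computation

We condition on data satisfying (B.1) and (B.2). Put $u_j=X_j/\|X_j\|$, and call $\pm u_j$ the *points with index $j$*. Let $\mathcal T=\{2^{-L-1},2^{-L},\dots,1,2\}$.

For a node $i$ with current set $S$, let $V=\mathrm{span}(X_S)$, and let $r=P_S^\perp y/\|P_S^\perp y\|$ be the unit residual. Then $\mathrm{gain}_S(A)=\|P_{S\cup A}r\|^2$. Hence every nonzero $w\in\mathrm{span}(X_{S\cup A})$ satisfies
$$
\mathrm{gain}_S(A)\ge\langle r,w\rangle^2/\|w\|^2 . \tag{C.1}
$$

### C.1 From Gains to Differences

We use one of two finite sets of *anchors* in $V$.

- The *coarse* set consists of $P_Su_i$ alone.
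- The *fine* set contains, for each $t\in\mathcal T$, a $(t/2)$-net of the ball in $V$ with center $P_Su_i$ and radius $3t/\kappa$. A cubic grid of spacing $t/\sqrt s$ gives such a net with at most $(9\sqrt s/\kappa)^s$ elements.

Set $\rho=\kappa^2/700$ for coarse anchors and $\rho=\kappa/300$ for fine anchors.

**Lemma 5** (Witness). *Let $S\ne S^\star$ be a stable set on the path. Then there are a point $u$ with index other than $i$, and a vector $v$ that is either another such point or an anchor, such that*
$$
2^{-L-1}\le\|u-v\|\le2,\qquad|\langle r,u-v\rangle|\ge\rho\|u-v\| .
$$

*Proof.* Take $A$ from (2.2), and suppose first that $A=\{a,b\}$. Let
$$
M=\Omega^{S\cup A}_{AA}=\mathrm{Cov}(x_A\mid x_S)^{-1}.
$$
Write $M=M_0+M_1$, where $M_0$ collects the terms of $\Omega^{S\cup A}$ that are supported in $A$. Then $M_0\preceq\Omega^A$ by Lemma 1(ii).

Every other term meets $A$ in at most one coordinate, so $M_1$ is diagonal. For $j\in A$, the inequality $(M_1)_{jj}e_je_j^\top\preceq M$ implies $(M_1)_{jj}\le1/(M^{-1})_{jj}$. With $z=X_A^\top r$, (B.3) now gives
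$$
\begin{aligned}
\mathrm{gain}_S(A)&\le2z^\top Mz\le2z^\top\Omega^Az+2\sum_{j\in A}\frac{z_j^2}{\mathrm{Var}(x_j\mid x_S)}\\
&\le4\Big(\|P_Ar\|^2+\mathrm{gain}_S(\{a\})+\mathrm{gain}_S(\{b\})\Big).
\end{aligned}
$$
So one of the last three terms is at least $(\kappa/56)^2$.

Suppose it is $\|P_Ar\|^2$. Choose $v=\pm u_b$ with $\langle u_a,v\rangle\ge0$, and put $e=(u_a-v)/\|u_a-v\|$. Since $|\langle u_a,e\rangle|\le1/\sqrt2$, every unit vector $\alpha u_a+\alpha'e$ has $|\alpha|+|\alpha'|\le3$. Thus $|\langle r,e\rangle|$ or $|\langle r,u_a\rangle|$ is at least $\kappa/168$. In the first case $(u_a,v)$ is a witness, because (B.3) gives
$$
\|u_a-v\|^2\ge\frac{\mathrm{Var}(x_a\mid x_b)}{4\Sigma_{aa}}\ge4^{-L-1}.
$$

In every remaining case, including $|A|=1$, some $a\in S^\star\setminus S$ satisfies
$$
|\langle r,u_a\rangle|\ge\kappa h/168,\qquad h:=\mathrm{dist}(u_a,V).
$$
By (B.3), $\|P_S^\perp X_a\|^2\ge1/(2\Omega_{aa})$, so $2^{-L-1}\le h\le1$. By (B.3) and Lemma 2,
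$$
\mathrm{dist}(X_a,\mathrm{span}\,X_i)^2\le\frac2{\kappa^2\Omega_{aa}}\le\frac4{\kappa^2}\|P_S^\perp X_a\|^2 .
$$
Choose $u=\pm u_a$ with $\langle u,u_i\rangle\ge0$. Then $\|u-u_i\|\le\sqrt2\cdot2h/\kappa\le3h/\kappa$.

It follows that the coarse anchor $v$ satisfies $h\le\|u-v\|\le\min(4h/\kappa,2)$. For the fine anchors, take $t\in\mathcal T$ with $h\le t<2h$. Some anchor $v$ lies within $t/2$ of $P_Su$, so $h\le\|u-v\|\le\sqrt2h$. In both cases $\langle r,v\rangle=0$, and the claim follows. ∎

### C.2 Correlation Search for All Nodes

The next lemma uses the amplification and grouping method of Valiant (2015), in the form given by Karppa et al. (2018). A sampling step handles rows with many correlated columns. We use the fact that an $m\times\lfloor m^{0.3}\rfloor$ matrix can be multiplied by a $\lfloor m^{0.3}\rfloor\times m$ matrix in $m^{2+o(1)}$ operations (Le Gall, 2012).

**Lemma 6.** *Let $r_1,\dots,r_N,a_1,\dots,a_N$ be unit vectors in $\mathbb R^n$. Let $0<\mu\le1/2$ and $\tau=\mu^{1+\gamma}$, with $\gamma>0$ fixed. For every $i$ with $\max_j|\langle r_i,a_j\rangle|\ge2\mu$, one can find some $j$ with $|\langle r_i,a_j\rangle|\ge\tau$. With probability at least $1-\zeta$, this succeeds for all such $i$ in total time*
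$$
N^{2-\gamma/(4+4\gamma)+o(1)}\,\mathrm{poly}\big(n,1/\tau,\log(1/\zeta)\big).
$$

*Proof.* Let $m=\lceil N^{\gamma/(8+8\gamma)}\rceil$. Call $(i,j)$ *heavy* if $|\langle r_i,a_j\rangle|\ge\tau$.

First test each row against $O(m^4\log(N/\zeta))$ random columns, and remove the row if a heavy pair is found. With probability at least $1-\zeta/2$, every remaining row has at most $N/m^4$ heavy pairs. Split the remaining rows, and the columns, into at most $\lceil N/m\rceil$ groups each, of size at most $m$.

Let $q$ be the least integer with $\mu^{-\gamma q}\ge20m$, and put $D=\lceil\tau^{-2q}\rceil$. Then $q=O_\gamma(\log N)$ and $D=O_\gamma(N^{1/4}\tau^{-2})$. Draw independent features $\phi_1,\dots,\phi_D$, each a product of $q$ independent functions $\mathrm{sign}\langle g,\cdot\rangle$ with $g\sim N(0,I)$. Define
$$
k_{ij}=\frac1D\sum_l\phi_l(r_i)\phi_l(a_j).
$$
Its mean is $(\frac2\pi\arcsin\langle r_i,a_j\rangle)^q$ (Charikar, 2002), and its variance is at most $\tau^{2q}$. Note that $|x|/2\le\frac2\pi|\arcsin x|\le|x|$ on $[-1,1]$.

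With independent random signs $\epsilon_i,\epsilon'_j$, compute for each block $I\times J$ of groups
$$
W_{IJ}=\sum_{i\in I,\,j\in J}\epsilon_i\epsilon'_jk_{ij}=\frac1D\sum_l\Big(\sum_{i\in I}\epsilon_i\phi_l(r_i)\Big)\Big(\sum_{j\in J}\epsilon'_j\phi_l(a_j)\Big).
$$
Forming the group sums costs $O(NDqn)$. All the $W_{IJ}$ then come from one matrix product. Since $N^{1/4}=O((N/m)^{0.3})$, this product costs $O_\gamma(\tau^{-2})(N/m)^{2+o(1)}$.

If a block has no heavy pair, then $\mathbb EW_{IJ}^2\le2m^2\tau^{2q}\le\mu^{2q}/200$. So $|W_{IJ}|\ge\mu^q/2$ with probability at most $0.02$.

Suppose instead that the block contains a pair with $|\langle r_i,a_j\rangle|\ge2\mu$. By Chebyshev's inequality, $|k_{ij}|\ge\mu^q/2$ with probability at least $0.99$. The average of $\epsilon_i\epsilon'_jW_{IJ}$ over the four choices of these two signs is $k_{ij}$, so one choice gives $|W_{IJ}|\ge|k_{ij}|$. Thus $|W_{IJ}|\ge\mu^q/2$ with probability at least $0.24$.

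Repeat the experiment $O(\log(N/\zeta))$ times, and flag the blocks that reach this threshold in at least a tenth of the repetitions. By Hoeffding's inequality, with probability at least $1-\zeta/2$, every block of the second kind is flagged and no block of the first kind is. At most $N^2/m^4$ blocks are then flagged, and searching them directly costs $O(nN^2/m^2)$. The sampling and feature steps have exponent at most $3/2$ in $N$. Adding the costs proves the lemma. ∎

### C.3 Main Result on Running Time

We hash with the functions of Datar et al. (2004). Each point is joined to a representative of its cell, as in the spanners of Har-Peled, Indyk and Sidiropoulos (2013).

**Lemma 7.** *Let $t>0$ and $0<\delta\le1$. There is a random partition of $\mathbb R^n$, with cell labels computable in time $O(n\log p)$, that has two properties.*

- *Vectors at distance at most $t$ share a cell with probability at least $p^{-\delta}$.*
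- *Vectors at distance more than $72t/\delta$ share a cell with probability at most $p^{-10}$.*

*Proof.* Put $w=24t/\delta$. Concatenate $k=\lceil10\log p\rceil\le12\log p$ independent labels $\lfloor(\langle g,\cdot\rangle+b)/w\rfloor$, with $g\sim N(0,I)$ and $b$ uniform on $[0,w]$. At distance $z$, one label differs with probability at most $z/w$, and agrees with probability at most $w/z$. Finally, $(1-\delta/24)^k\ge p^{-\delta}$ and $3^{-k}\le p^{-10}$. ∎

*Proof of Theorem 2.* We first prove (b), using fine anchors, and (c), using coarse anchors. Set
$$
\delta=\frac{\gamma}{40(1+\gamma)},\qquad\mu=\frac{\rho\delta}{600},\qquad\tau=\mu^{1+\gamma},\qquad\lambda=\frac{\tau^2}4 .
$$
The stated sample sizes then satisfy (2.1).

Run all nodes in synchronized rounds, each consisting of (1.2a)–(1.2c). By Theorem 1 there are $O(L/\lambda)$ rounds. Since $1/\lambda\le n$, the deletions and residuals cost $p\,\mathrm{poly}(n)$ per round.

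Step (1.2b) is performed by independent *trials*. A trial at scale $t\in\mathcal T$ has four steps.

1. Draw a uniformly random subset $H\subseteq[p]$ and a partition from Lemma 7. Sort the points with index in $H$ into cells, and choose a representative point in each nonempty cell.
2. For every other point $u$ in a cell with representative $\bar u$, form the direction $(u-\bar u)/\|u-\bar u\|$.
3. Apply Lemma 6 to these directions and to the residuals of the unfinished nodes outside $H$, padding both lists to length $2p$ by repetition. A direction returned for node $i$ proposes its indices as $A$.
4. For each unfinished node $i\notin H$ and each of its anchors, look up the anchor's cell. If it has a representative, propose that point's index as $A$.

A node accepts any proposal whose gain, computed directly, is at least $4\lambda$. It stops if it receives none during the round. Thus every step taken is a valid step of (1.2). Theorem 1 holds for all such paths at once, so the same data can be reused throughout.

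Consider a node with $S\ne S^\star$, and let $(u,v)$ be its witness from Lemma 5. Choose $t\in\mathcal T$ with $t/2<\|u-v\|\le t$. Call a trial at this scale *good* if all of the following hold:

- $i\notin H$, while the index of $u$, and that of $v$ if it is a point, lie in $H$.
- $u$ and $v$ share a cell.
- No point farther than $72t/\delta$ from $u$ lies in that cell.

A trial is good with probability at least $(p^{-\delta}-2p^{-9})/8\ge p^{-\delta}/16$.

In a good trial, let $\bar u$ represent the common cell. Both $u-\bar u$ and $v-\bar u$ have length at most $73t/\delta$. Since $|\langle r,u-v\rangle|\ge\rho t/2$, one of these two vectors, say $w$, satisfies
$$
|\langle r,w\rangle|\ge\rho t/4\ge2\mu\|w\| .
$$
If $w$ is a difference of two points, its direction appears in step 2. Step 3 then returns a direction of correlation at least $\tau$, and by (C.1) its indices have gain at least $\tau^2=4\lambda$. Otherwise $w=v-\bar u$ with $v\in V$. Step 4 then proposes the index of $\bar u$, and (C.1) gives gain at least $4\mu^2\ge4\lambda$. All proposed indices lie in $H$, so none equals $i$.

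In each round, run $\lceil16p^\delta\log(1/\zeta)\rceil$ trials per scale, where $\zeta=(pnL)^{-C}$, and use the same $\zeta$ in Lemma 6. Each round uses fresh randomness. For a large absolute constant $C$, a union bound over rounds, nodes and calls shows that, except with probability $p^{-3}$, all calls succeed and no node stops at a set other than $S^\star$. The total failure probability is at most $4p^{-3}\le1/p$.

Up to $C_\gamma\,\mathrm{poly}(n,L)$, the calls to Lemma 6 cost
$$
p^{\,2-\gamma/(4+4\gamma)+\delta+o(1)}=O_\gamma(p^{2-c}).
$$
The remaining work is $p^{1+\delta}$ times the number of anchors per node. That number is one in (c). In (b) it is at most $(L+3)(9\sqrt s/\kappa)^s$, with $s=O_\gamma(\kappa^{-2-2\gamma})$. This proves (b) and (c).

For (a), take $\delta=\min(\gamma,1)$, $\rho=\kappa/300$, $\mu=\rho\delta/600$ and $\lambda=\mu^2$. In step 3, compute all correlations directly and return the largest in absolute value for each node. In step 4, propose every single index other than $i$, so that no anchors need to be built.

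Apply Lemma 5 with fine anchors. A witness made of two points yields a direction of correlation at least $2\mu$, as above, and hence a gain of at least $4\lambda$. If $v$ is an anchor, (C.1) shows that the index of $u$ alone has gain at least $\rho^2\ge4\lambda$. Each trial costs $p^2\,\mathrm{poly}(n)$, and (2.1) holds with $n=O_\gamma(\kappa^{-2}\log p)$. This proves (a). ∎
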